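# A SHORT PROOF OF THE CONSISTENCY OF THE INSTRUMENTAL WEIGHTED VARIABLES

Claude

*Autonomous unpublished manuscript*

Running head: Consistency by coupling

**Abstract.** Víšek (2009) showed that, for i.i.d. observations, any sequence of solutions of the normal equations of the Instrumental Weighted Variables is weakly consistent. He assumed regularity and moment conditions, a nonincreasing Lipschitz weight function, an inequality linking the weights to the instruments, and an identification condition. Under the same assumptions a short, self-contained proof is given, and it yields almost sure convergence. The normal equations are rescaled and written as an expectation over one randomly chosen observation, which is coupled with the population. A single subsequence argument then replaces both the preliminary proof of boundedness and the uniform laws of large numbers. The only limit theorem applied to the sample is the ordinary strong law.

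*Key words and phrases:* Instrumental weighted variables, ranks of residuals, strong consistency, coupling.

## INTRODUCTION OF THE MODEL

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $I\{\cdot\}$ is an indicator, and $s^+$, $s^-$ are the positive and negative parts of a number $s$. On a probability space $(\Omega,\mathcal A,P)$ we consider the model

$$Y_i=X_i'\beta^0+e_i,\qquad i=1,2,\dots,$$

with explanatory variables $X_i\in R^p$, which may be correlated with the errors $e_i$, and with instruments $Z_i\in R^p$. After a shift of the parameter we may take $\beta^0=0$, so that the residuals are

$$r_i(\beta)=Y_i-X_i'\beta=e_i-X_i'\beta .$$

Conditions **C1**–**C4** are those of Víšek (2009), under the same labels. Remark 3 lists the parts of them that are actually needed.

**C1** *The triples $(X_i,Z_i,e_i)$ are i.i.d. The vector $(X_1',e_1)'$ has an absolutely continuous law and a finite, positive definite matrix of second moments. The conditional density of $e_1$ given $X_1=x$ has a bound not depending on $x$.*

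**Remark 1** *Víšek states the i.i.d. assumption separately for $(X_i,e_i)$ and for $Z_i$. He works throughout with a common joint law of the triples and with the law of large numbers for them, and we have made this explicit.*

Since $e_1$ has a conditional density, the distribution function

$$F_\beta(r)=P(|r_1(\beta)|<r)$$

is continuous in $r$ for each $\beta$.

## RECALLING THE ESTIMATOR AND EARLIER WORK

Let $\pi(\beta,i)$ be the rank of $|r_i(\beta)|$ among $|r_1(\beta)|,\dots,|r_n(\beta)|$. Ties are broken in any way, so the ranks form a permutation of $1,\dots,n$. As in the *Least Weighted Squares* of Víšek (2000), an observation is weighted according to its rank.

**C2** *The function $w:[0,1]\to[0,1]$ is nonincreasing and absolutely continuous, $w(0)=1$, and $w'\ge -L$ for some constant $L>0$.*

**Definition 1** *An Instrumental Weighted Variables estimator $\hat\beta^{(IWV,n,w)}$ is any solution of the normal equations*

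$$\mathbb{NE}_n(\beta)=\sum_{i=1}^n w\!\left(\frac{\pi(\beta,i)-1}{n}\right)Z_i\,r_i(\beta)=0. \tag{1}$$

The consistency proof in Víšek (2009) has three stages. It confines the solutions to a large ball, establishes a uniform law of large numbers on that ball, and then uses the identification condition. The first two stages draw on an appendix of auxiliary lemmas, among them a Kolmogorov–Smirnov bound, uniform in $\beta$, from Víšek (2006). Later, Víšek (2017) treated heteroscedastic errors and $\sqrt n$-consistency, and Čížek (2016) developed the asymptotics of a related estimator based on trimmed moments. Those extensions are not considered here.

## WHY ONE SUBSEQUENCE IS ENOUGH

Multiplying all residuals by a positive number does not change their ranks. A solution staying away from zero can therefore be described by its direction and the reciprocal of its length, and this pair ranges over a compact set. Along a convergent subsequence, the reciprocal length tends either to zero or to a positive number. Condition **C3** will exclude the first possibility and **C4** the second. Nothing has to be estimated uniformly in $\beta$.

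The ingredients have earlier sources. Cuesta and Matrán (1988) and Cuesta-Albertos, Gordaliza and Matrán (1997) proved the consistency of $k$-means and trimmed $k$-means by fixing a sample path and representing its empirical laws by convergent random variables. Dividing an estimating function by its growth rate, in order to handle infinity, is a device of Huber (1967). Lemma 1 below is the known convergence of empirical laws in the Mallows metric (Bickel and Freedman (1981), Lemma 8.4), which we reprove by the usual maximal coupling. Inequality (6) is a pointwise form of the counting of indices in Lemma 1 of Víšek (2009). What is new here is the way these are combined for equation (1).

## CONSISTENCY OF THE ESTIMATOR

For $\lambda>0$ and $a>0$ put

$$\gamma_{\lambda,a}=\sup_{\|\beta\|=\lambda}P(\beta'Z_1X_1'\beta<a),\qquad \tau_\lambda=\sup_{\|\beta\|\le\lambda}\mathbb E\,(\beta'Z_1X_1'\beta)^- .$$

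**C3** *The instruments are independent of the errors, and $(X_1,Z_1)$ has an absolutely continuous law. The matrices $\mathbb E\,w(F_0(|e_1|))Z_1X_1'$ and $\mathbb E\,Z_1Z_1'$ are finite and positive definite, and $\mathbb E(\|Z_1\|\,\|X_1\|)^q<\infty$ for some $q>1$. For some $a>0$, $b\in(0,1)$ and $\lambda>0$,*

$$a\,(b-\gamma_{\lambda,a})\,w(b)>\tau_\lambda. \tag{2}$$

Collect the coordinates of $X_i$, $e_i$, $Z_iX_i'$ and $Z_ie_i$ into one vector $\xi_i$. By **C1**, **C3** and the Cauchy–Schwarz inequality, the $\xi_i$ are i.i.d. and integrable.

On a second probability space, with probability $P^*$ and expectation $\mathbb E^*$, take a copy $(X,Z,e)$ of $(X_1,Z_1,e_1)$ and form $\xi$ from it in the same way. This space also carries an independent uniform variable, which is used for random choices. Under $P^*$, the observed values $\xi_i=\xi_i(\omega)$ are constants.

**Lemma 1** *Let $\xi_1,\xi_2,\dots$ be i.i.d. integrable random vectors, and let $\xi$ be a copy of $\xi_1$ on the second space. For almost every $\omega\in\Omega$ there are random indices $J_n$ on the second space such that $J_n$ is uniformly distributed on $\{1,\dots,n\}$ and*

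$$\mathbb E^*\|\xi_{J_n}-\xi\|\to0 .$$

**Proof:** For each $k$ choose a Borel map $\phi_k$ with finitely many values such that $\mathbb E\|\xi_1-\phi_k(\xi_1)\|<1/k$. By the strong law of large numbers, almost every $\omega$ satisfies, for all $k$ and all values $v$ of $\phi_k$,

$$\frac1n\sum_{i=1}^n\|\xi_i-\phi_k(\xi_i)\|\to\mathbb E\|\xi_1-\phi_k(\xi_1)\|,$$

$$m_n(v):=\frac1n\#\{i\le n:\phi_k(\xi_i)=v\}\to m(v):=P(\phi_k(\xi_1)=v).$$

Fix such an $\omega$, and for the moment fix $k$.

When $\phi_k(\xi)=v$, put $V_n=v$ with probability $\min\{1,m_n(v)/m(v)\}$. Otherwise draw $V_n$ afresh, with probabilities proportional to $(m_n-m)^+$. A fresh draw has probability $\sum_v(m-m_n)^+=\sum_v(m_n-m)^+$, which tends to zero. The law of $V_n$ is $\min\{m,m_n\}+(m_n-m)^+=m_n$.

Now choose $J_{n,k}$ uniformly among the $n\,m_n(V_n)$ indices $i\le n$ with $\phi_k(\xi_i)=V_n$. Then $J_{n,k}$ is uniform on $\{1,\dots,n\}$, and

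$$\mathbb E^*\|\xi_{J_{n,k}}-\xi\|\le\frac1n\sum_{i=1}^n\|\xi_i-\phi_k(\xi_i)\|+\mathbb E^*\|V_n-\phi_k(\xi)\|+\mathbb E^*\|\phi_k(\xi)-\xi\| .$$

The middle term tends to zero because $\phi_k$ is bounded, so the upper limit of the left side is at most $2/k$. It remains to take for $J_n$ one of $J_{n,1},\dots,J_{n,n}$ for which the left side is smallest. □

**C4** *The equation*

$$\beta'\,\mathbb E\big[w\big(F_\beta(|r_1(\beta)|)\big)Z_1r_1(\beta)\big]=0$$

*holds only for $\beta=\beta^0=0$.*

**Theorem 1** *Assume **C1**–**C4**. With probability one, for every $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\|\beta\|\ge\delta}\ \frac{|\beta'\,\mathbb{NE}_n(\beta)|}{n\|\beta\|^2}>0. \tag{3}$$

*Consequently, any sequence $\{\hat\beta^{(IWV,n,w)}\}_{n=1}^\infty$ of solutions of (1) converges to $\beta^0$ almost surely. In particular, it is weakly consistent.*

**Proof:** By (3), for all large $n$ no solution of (1) has norm $\delta$ or more, so only (3) needs to be proved. We shall show that its failure forces a certain expectation to tend to zero, and that this contradicts either (2) or **C4**.

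Fix an $\omega$ for which Lemma 1 holds, and suppose that (3) fails for some $\delta$. Then along a subsequence there are $\beta_n$ with

$$\|\beta_n\|\ge\delta,\qquad \frac{\beta_n'\,\mathbb{NE}_n(\beta_n)}{n\|\beta_n\|^2}\to0 .$$

With $\lambda$ from (2), put $t_n=\lambda/\|\beta_n\|$ and $u_n=t_n\beta_n$. Passing to a further subsequence, we may assume that $t_n\to t\in[0,\lambda/\delta]$ and $u_n\to u$, where $\|u\|=\lambda$. On the second space define

$$U_n=\frac{\pi(\beta_n,J_n)-1}{n},\qquad S_n=u_n'Z_{J_n}(X_{J_n}'u_n-t_ne_{J_n}),\qquad S=u'Z(X'u-te).$$

Since $J_n$ is uniform,

$$\mathbb E^*\,w(U_n)S_n=-\lambda^2\,\frac{\beta_n'\,\mathbb{NE}_n(\beta_n)}{n\|\beta_n\|^2}\to0 . \tag{4}$$

The variables $S_n$ and $S$ are linear functions of $\xi_{J_n}$ and $\xi$ respectively, and the coefficients of the first converge to those of the second. Hence $\mathbb E^*|S_n-S|\to0$ by Lemma 1. As $0\le w\le1$, (4) gives

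$$\mathbb E^*\,w(U_n)S\to0. \tag{5}$$

*The case $t=0$.* Here $S=u'ZX'u$. We have

$$w(U_n)S\ \ge\ a\,w(b)\big(I\{U_n\le b\}-I\{S<a\}\big)-S^- . \tag{6}$$

Indeed, if $U_n\le b$ and $S\ge a$, the left side is at least $a\,w(b)$. Otherwise the difference of indicators is nonpositive, while the left side is at least $-S^-$.

The variable $U_n$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$, so $P^*(U_n\le b)\ge b$. Taking expectations in (6) and using $\|u\|=\lambda$, we obtain for every $n$

$$\mathbb E^*\,w(U_n)S\ \ge\ a\,w(b)(b-\gamma_{\lambda,a})-\tau_\lambda .$$

The right side is a positive constant by (2), which contradicts (5).

*The case $t>0$.* Here $\beta_n\to\beta:=u/t\ne0$. By Lemma 1,

$$R_n:=|e_{J_n}-X_{J_n}'\beta_n|\ \to\ R:=|e-X'\beta|$$

in $P^*$-probability. Put $G_n(r)=P^*(R_n<r)$. Since $R$ has the continuous distribution function $F_\beta$, Pólya's theorem (proved in the Appendix) gives $\Delta_n:=\sup_r|G_n(r)-F_\beta(r)|\to0$.

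Now $G_n$ is just the empirical distribution function of $|r_1(\beta_n)|,\dots,|r_n(\beta_n)|$. By the definition of ranks,

$$G_n(R_n)\le U_n\le G_n(R_n+), \tag{7}$$

and therefore $|U_n-F_\beta(R_n)|\le\Delta_n$. Thus $U_n\to F_\beta(R)$ in $P^*$-probability. As $w$ is continuous and bounded and $S=-t^2\beta'Z(e-X'\beta)$ is integrable, dominated convergence yields

$$\mathbb E^*\,w(U_n)S\ \to\ \mathbb E^*\,w(F_\beta(R))S=-t^2\,\beta'\,\mathbb E\big[w\big(F_\beta(|r_1(\beta)|)\big)Z_1r_1(\beta)\big].$$

This limit is nonzero by **C4**, which again contradicts (5). □

**Remark 2** *Víšek (2009) also writes the normal equations with $(\pi(\beta,i)-1)/n$ replaced by $\frac1n\#\{j\le n:|r_j(\beta)|<|r_i(\beta)|\}$. The two forms differ only at ties. The proof covers the second form as well, because it uses only (7) and $P^*(U_n\le b)\ge b$, and both remain true.*

**Remark 3** *Apart from (2) and **C4**, the proof uses only the following:*

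1. *The triples are i.i.d., and $X_1$, $e_1$, $Z_1X_1'$, $Z_1e_1$ are integrable.*
2. *The law of $|r_1(\beta)|$ has no atoms when $\beta\neq0$.*
3. *The function $w:[0,1]\to[0,1]$ is continuous and nonincreasing.*

*Theorem 1 therefore holds under these weaker assumptions. They admit a model with intercept, which the absolute continuity in **C1** and **C3**, read literally, excludes. Independence enters only through the strong law in Lemma 1, so by Birkhoff's theorem it can be replaced by stationarity and ergodicity of the triples.*

## CONCLUDING REMARKS

Like the original theorem, Theorem 1 does not assert that the discontinuous equations (1) have an exact solution. Exactness is not needed, however. Under the same assumptions, (3) shows that $n^{-1}\mathbb{NE}_n(\tilde\beta_n)\to0$ almost surely implies $\tilde\beta_n\to\beta^0$ almost surely. By passing to subsequences, the same implication holds with convergence in probability on both sides. This includes estimators that solve (1) only with probability tending to one.

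The argument gives no rate of convergence. It also takes (2) and **C4** as assumptions and does not verify them in any particular model.

## APPENDIX

For completeness we include the classical fact used in the case $t>0$.

**Lemma 2** (Pólya (1920)) *If $R_n\to R$ in probability and $F(r)=P(R<r)$ is continuous, then $\sup_r|P(R_n<r)-F(r)|\to0$.*

**Proof:** For every $r$ and every $\varepsilon>0$,

$$F(r-\varepsilon)-P(|R_n-R|>\varepsilon)\le P(R_n<r)\le F(r+\varepsilon)+P(|R_n-R|>\varepsilon).$$

A continuous distribution function is uniformly continuous, so it suffices to let $n\to\infty$ and then $\varepsilon\to0$. □
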